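\documentclass{article}
\usepackage{fullpage,latexsym,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\diamondsuit$\end{ex}}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cod}{\operatorname{cod}}

\begin{document}

\title{The Floor of the Quartet Tree Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quartet method of Cilibrasi and Vit\'anyi turns a distance matrix into a
tree $T$ and reports a score $S(T)$ between $0$ and $1$. In their experiments
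the score sinks as the data set grows. We determine how far it can sink. Over
all distance matrices on $n$ objects, the least possible score of the best
tree is $\frac13+\Theta(n^{-1/3})$. The same holds for the normalized
compression distances of $n$ files under ideal compression. A tree that meets
the lower bound can be found in randomized polynomial time. The worst matrices
score less than pure noise, and they do so by nearly satisfying the four-point
condition of tree metrics. We also show that a single split of the objects
into two groups always yields a sixth of the advantage of the best tree over a
random one. Finally, maximizing the score is NP-hard even when the costs come
from a metric. But if some tree scores $\frac13+\epsilon$, then one can
efficiently find a tree that scores
$\frac13+\Omega(\epsilon/\log(2/\epsilon))$.
\end{abstract}

\section{Introduction}

Every distance matrix has a best tree, but the best need not be good.
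Clustering by compression \cite{CV05} first computes the normalized
compression distance (NCD) of every pair of files. It then searches for a tree
that agrees with these distances on the groups of four files, the quartets.
The agreement is measured by the normalized tree benefit score $S(T)$. The
score is $1$ if every quartet receives its cheapest topology, and $0$ if every
quartet receives its most expensive one.

{\bf The Question:}
The scores reported in \cite{CV05} run from $0.999$ for eight fungi down to
$0.858$ for thirty-six pieces of music. The authors attribute the decline
mainly to the growing distortion involved in representing a large matrix by a
tree. How large can this distortion be? Let $s_n$ be the largest score that
can be guaranteed, whatever the matrix on $n$ objects, if the search for the
tree is perfect. A random tree shows that $s_n\geq\frac13$. If quartet costs
could be chosen freely, then random costs would show at once that this is
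nearly all one can say. But a matrix has only $\binom n2$ entries to determine
the costs of $\binom n4$ quartets, and the obvious random choice fails: on
symmetric noise even a random tree scores $\frac12$ on average.

{\bf The Answer:}
We prove that
\[
s_n=\tfrac13+\Theta(n^{-1/3}).
\]
The exponent comes from a conflict between two ways of earning score. A tree
earns by following structure in the matrix. It also earns a bonus, the same
for all trees, from every quartet that {\em violates} the four-point condition
of tree metrics. Suppose that each object is close to about $k$ randomly
chosen others, and equally far from the rest. Then the first contribution is
about $1/\sqrt k$ and the second is about $k/n$. They balance at $k=n^{2/3}$.
Most of our work is to show that no matrix, with entries of whatever sizes,
does worse.

{\bf Related Work:}
The papers \cite{CV06,CV11} develop the method for arbitrary quartet costs. We
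know of no earlier bound on $s_n$ from below beyond $\frac13$. For arbitrary
lists of quartet topologies the role of this constant is well understood, both
combinatorially \cite{ASY14} and computationally: under the unique games
conjecture one cannot efficiently beat it by a constant, even on almost
satisfiable lists \cite{CM23}. Distance matrices turn out to behave
differently.

The bonus above is proportional to the average Gromov hyperbolicity.
Chatterjee and Sloman \cite{CS21}, and Yim and Gilbert \cite{YG23}, show that
a matrix whose average hyperbolicity is small enough is close to a tree
metric. Our question lies in a range where, on the scale used by $S(T)$, that
conclusion is false. The closest precedent for our lower bound is in graph
theory. Alon \cite{Al97} proved that sparse $k$-regular graphs have a
bisection that beats a random one by a fraction $\Omega(1/\sqrt k)$ of the
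edges. R\"aty, Sudakov and Tomon \cite{RST23} proved the corresponding bound
on positive discrepancy for average degree up to $n^{2/3}$. We borrow from
this area the rounding \cite{GW95} of vectors built from neighborhoods
\cite{CKLMST21,RST23}. The new difficulty is that a real matrix is a
superposition of many graphs, sparse and dense, and a split that gains on one
of them can lose on another.

Lemma~\ref{lem.rhodes} is the quartet metrization of Rhodes \cite{Rh20}.
Building quartet trees from cuts is the idea behind \cite{SR10}, and a
comparison of trees with bisections for a different objective appears in
\cite{AAV20}.

{\bf Outline:}
Section~\ref{sect.score} separates the two contributions to the score.
Section~\ref{sect.split} reduces trees to splits, at the price of a factor
six. Section~\ref{sect.floor} determines the order of $s_n-\frac13$.
Section~\ref{sect.comp} treats computation.

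\section{The Score}\label{sect.score}

Let $N$ be a set of $n\geq4$ objects. A {\em matrix} $d$ assigns a real number
$d(u,v)=d(v,u)$ to every pair of distinct objects. A {\em tree} has leaf set
$N$ and internal nodes of degree three. A quartet $Q=\{u,v,w,x\}$ has three
topologies, and the topology $uv|wx$ has cost $d(u,v)+d(w,x)$. A tree $T$
embeds $uv|wx$ if its paths from $u$ to $v$ and from $w$ to $x$ are disjoint.

\begin{definition}\rm
For a quartet $Q$ let $c_1\leq c_2\leq c_3$ be its three costs, $\bar c$ their
mean, and $c_T$ the cost of the topology embedded in $T$. With $\E_Q$ the
average over all quartets, define the {\em range}, the {\em hyperbolicity},
and the {\em gain} of $T$ by
\[
R=\E_Q(c_3-c_1),\qquad H=\E_Q(c_3-c_2),\qquad G(T)=\E_Q(\bar c-c_T).
\]
The score of \cite{CV05} is $S(T)=\E_Q(c_3-c_T)/R$. It is defined when $R>0$,
which we assume throughout. Put $s_n=\inf_d\max_T S(T)$.
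\end{definition}

The four-point condition says that $c_2=c_3$. Since
$c_3-\bar c=\frac13(c_3-c_1)+\frac13(c_3-c_2)$, we have
\begin{equation}\label{eq.score}
S(T)=\frac13+\frac{H/3+G(T)}{R}.
\end{equation}

\begin{remark}
A tree with randomly permuted leaves has expected gain $0$. So the score
obtained by chance is $\frac13+H/(3R)$, which lies between $\frac13$ and
$\frac23$. Replacing $d$ by $-d$ replaces $H$ by $R-H$. Hence, if $d$ is a
constant plus noise whose joint law is symmetric about zero, then chance
scores $\frac12$ on average.
\end{remark}

{\bf Stars:}
A {\em star} is a matrix of the form $f(u)+f(v)$. Constants are stars. Adding
a star to $d$ adds the same amount to the three costs of a quartet, so it
changes none of $R,H,G,S$. Multiplying $d$ by a positive number doesn't change
$S$ either. Call $d$ {\em centered} if $\sum_{v\neq u}d(u,v)=0$ for every $u$.
We can center every matrix by adding a star, because the linear map
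$f\mapsto(n-2)f+\sum_vf(v)$ is invertible. A centered matrix is orthogonal to
every star.

{\bf Files:}
By shifting and scaling we can put all entries in $[1-1/n,1]$, and then $d$ is
a metric. So $s_n$ is unchanged if we admit only metrics. It is also unchanged
if we admit only the matrices
\[
NCD(x,y)=\frac{K(xy)-\min\{K(x),K(y)\}}{\max\{K(x),K(y)\}}
\]
of the ideal compressor, the Kolmogorov complexity $K$. The files we need
resemble the artificial tagged files of \cite{CV05}.

\begin{lemma}\label{lem.files}
For every $d$ and $\epsilon>0$ there are $n$ files whose NCD matrix gives
every tree a score within $\epsilon$ of its score under $d$.
\end{lemma}
\begin{proof}
We may assume $d=1-a$ with $0\leq a\leq1/n$. Cut an incompressible string into
disjoint pieces: a tag of $\lfloor a(u,v)\ell\rfloor$ bits for every pair, and
a filler for every object. The file $x_u$ consists of the tags of the pairs
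containing $u$ and the filler of $u$, whose length is chosen to make
$|x_u|=\ell$. For fixed $n$ we have $K(x_u)=\ell+O(\log\ell)$ and
$K(x_ux_v)=(2-a(u,v))\ell+O(\log\ell)$. So the NCD matrix tends to $d$ as
$\ell\to\infty$. The score is continuous where $R>0$.
\end{proof}

\section{Trees and Splits}\label{sect.split}

\begin{definition}\rm
Let $A\subseteq N$ and $B=N\setminus A$. Take a tree with an edge that
separates $A$ from $B$, or any tree if one of them is empty. Permute the
labels within $A$ and within $B$ uniformly at random, and call the result
$T_A$. The {\em gain of the split} is $G(A)=\E\,G(T_A)$. Put
$G^*=\max_AG(A)$.
\end{definition}

The tree $T_A$ knows the two groups and nothing else. We identify a split with
its sign vector $\sigma$, which is $+1$ on $A$ and $-1$ on $B$. With
$\alpha=|A|$ and $\beta=|B|$, define
\[
\kappa_A(u,v)=\begin{cases}
\beta(\beta-1)&\text{if }u,v\in A,\\
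\alpha(\alpha-1)&\text{if }u,v\in B,\\
-(\alpha-1)(\beta-1)&\text{otherwise.}
\end{cases}
\]
Write $L=\binom{n-1}2$ and $d(A,B)=\sum_{u\in A,v\in B}d(u,v)$.

\begin{lemma}\label{lem.split}
For every matrix,
\begin{equation}\label{eq.split}
\binom n4G(A)=-\frac13\sum_{\{u,v\}}d(u,v)\kappa_A(u,v).
\end{equation}
If $d$ is centered, then this equals $\frac13L\,d(A,B)$.
\end{lemma}
\begin{proof}
Suppose three members of a quartet lie on one side. Permuting them permutes
the three topologies transitively, so the quartet has expected gain $0$. A
quartet with $u,u'\in A$ and $v,v'\in B$ receives $uu'|vv'$. Its gain is one
third of the sum of its four crossing distances, minus
$\frac23(d(u,u')+d(v,v'))$. A pair in $A$ lies in $\binom\beta2$ such
quartets, a pair in $B$ in $\binom\alpha2$, and a crossing pair in
$(\alpha-1)(\beta-1)$. This gives \eqref{eq.split}.

If $d$ is centered, then the distances within $A$ sum to $-d(A,B)/2$, and so
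do those within $B$. Now use
$\binom\alpha2+\binom\beta2+(\alpha-1)(\beta-1)=L$.
\end{proof}

In particular $G^*\geq G(\emptyset)=0$, and $\kappa_A$ is orthogonal to every
star.

For a tree $T$, let $w_T(u,v)$ be the number of pairs $\{w,x\}$ such that $T$
embeds $uv|wx$. The total cost of $T$ is
$\sum_Qc_T=\sum_{\{u,v\}}d(u,v)w_T(u,v)$. Give every edge of $T$ the length
$\frac12(a_1a_2+b_1b_2)$. Here $a_1,a_2$ count the leaves in the two other
branches at one end of the edge, and $b_1,b_2$ those at the other end. An end
that is a leaf contributes $0$. Let $D_T$ be the resulting path metric.

\begin{lemma}[Rhodes \cite{Rh20}]\label{lem.rhodes}
For distinct leaves, $w_T(u,v)=L-D_T(u,v)$.
\end{lemma}
\begin{proof}
The tree embeds $uv|wx$ exactly when $w$ and $x$ lie in the same subtree
hanging from the path between $u$ and $v$. At a node whose branches have
$i,j,k$ leaves, charge $\frac12[\binom j2+\binom k2-\binom i2]$ to the edge
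into the first branch, and symmetrically for the other two. A path through the
first two branches collects $\binom k2$ at this node. So $w_T(u,v)$ is the
total charge of the edges on the path. By
$\binom{a_1+a_2}2=\binom{a_1}2+\binom{a_2}2+a_1a_2$, an internal edge is
charged minus its length, and a leaf edge is charged $L/2$ minus its length.
\end{proof}

\begin{theorem}\label{theo.six}
For every matrix, $G^*\leq\max_TG(T)\leq6G^*$.
\end{theorem}
\begin{proof}
The first inequality holds because $G(A)$ is an average of gains of trees. For
the second, center $d$ and fix $T$. The entries of $d$ sum to zero, so
$\sum_Q\bar c=0$, and Lemma~\ref{lem.rhodes} gives
\[
\binom n4G(T)=\sum_{\{u,v\}}d(u,v)D_T(u,v).
\]
Since $w_T\geq0$, the tree has diameter at most $L$. Let $o$ be the midpoint
of a longest path. The paths from $o$ to distinct leaves $u,v$ have a common
part of length
\[
m(u,v)=\tfrac12\bigl(D_T(o,u)+D_T(o,v)-D_T(u,v)\bigr)\in[0,L/2].
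\]
Choose $t$ uniformly in $[0,L/2]$, and call $u,v$ equivalent if $u=v$ or
$m(u,v)>t$. This is an equivalence relation. Put each class in $A$ or $B$ by
an independent fair coin. Then $u$ and $v$ are separated with probability
$\frac12-m(u,v)/L$, which is $D_T(u,v)/(2L)$ plus a star. Therefore
$\E\,d(A,B)=\binom n4G(T)/(2L)$, and Lemma~\ref{lem.split} gives
$\E\,G(A)=G(T)/6$.
\end{proof}

\begin{example}
The factor six cannot be replaced by a constant below four. Let $d$ be $-1$ on
the pairs of a perfect matching and $0$ elsewhere. A tree in which matched
objects are siblings has $\binom n4G(T)=\frac23\cdot\frac n2\binom{n-2}2\sim
n^3/6$. By \eqref{eq.split}, every split has
$\binom n4G(A)\leq\frac16(\alpha\beta^2+\beta\alpha^2)\leq n^3/24$.
\end{example}

\section{The Floor}\label{sect.floor}

\begin{theorem}\label{theo.main}
There are constants $c,C>0$ such that, for all large $n$,
\[
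\tfrac13+c\,n^{-1/3}\leq s_n\leq\tfrac13+C\,n^{-1/3}.
\]
\end{theorem}

The proof occupies this section. Throughout, $n$ is large and the constants in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{A Matrix Without a Good Tree}

Let $a$ be the adjacency matrix of a random graph on $N$, in which each edge
is present independently with probability $p=n^{-1/3}$. Put $d=1-a/n$. In the
terms of Lemma~\ref{lem.files}, each file shares a tag with about $n^{2/3}$
others.

Let $j(Q)$ be the number of edges in $Q$, and let $Y=\E_Q\,j(j-1)$. The
expectation of $Y$ is $30p^2$, so $Y\leq90p^2$ with probability at least
$\frac23$. With probability tending to $1$ we have $\E_Q\,j\geq5p$. Suppose
both events occur. If $j\leq1$ then $c_3=c_2$, and always $c_3-c_2\leq2/n$. So
$nH\leq Y=O(p^2)$. If $j=1$ then $c_3-c_1=1/n$, and the indicator of $j=1$ is
at least $j-j(j-1)$. So $nR\geq5p-Y\geq4p$.

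For a fixed split, $\sum_{\{u,v\}}a(u,v)\kappa_A(u,v)/n^2$ has mean $0$,
because $\kappa_A$ is orthogonal to constants. Its terms are independent, each
is within $1$ of its mean, and their variances sum to at most $pn^2/2$. By
Bernstein's inequality the sum exceeds $t=2n^{4/3}$ with probability at most
\[
\exp\Bigl(-\frac{t^2}{pn^2+2t/3}\Bigr)\leq e^{-2n}.
\]
There are $2^n$ splits. So by \eqref{eq.split}, $nG^*=O(n^{-2/3})=O(p^2)$ with
probability tending to $1$.

Some graph has all these properties. By Theorem~\ref{theo.six} and
\eqref{eq.score}, every tree then has $S(T)\leq\frac13+O(p)$. This is the
upper bound.

\begin{remark}
For free costs the floor is much closer to $\frac13$. In every quartet give
cost $0$ to one topology, chosen independently at random, and cost $1$ to the
others. Then $S(T)$ is the mean of $\binom n4$ independent trials with success
probability $\frac13$. There are fewer than $(2n)^n$ trees, so by Hoeffding's
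inequality some choice of costs keeps all scores below
$\frac13+O(n^{-3/2}\sqrt{\log n})$.
\end{remark}

\subsection{Threshold Graphs}

Now let $d$ be arbitrary, and put
\[
\Lambda=H+G^*+R/n.
\]
We shall prove that
\begin{equation}\label{eq.goal}
R=O(n^{1/3}\Lambda).
\end{equation}
This gives $H+G^*=\Omega(n^{-1/3}R)$, and then \eqref{eq.score} gives the
lower bound.

The plan is to slice $d$ into graphs and express $R$ as a sum of vertex
degrees. Vertices of degree below about $n^{2/3}$ yield a good split by
rounding. If $H$ is small, then vertices of larger degree lie in near-cliques.
The same rounding exploits near-cliques until their size is proportional to
$n$. At that size we use a different split.

\begin{definition}\rm
For $r\in N$ let $V=N\setminus\{r\}$ and $\nu=n-1$. For distinct $u,v\in V$
put
\[
p_r(u,v)=d(u,r)+d(v,r)-d(u,v).
\]
For real $\theta$, the {\em threshold graph} $\Gamma_{r,\theta}$ on $V$ has
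the edges $uv$ with $p_r(u,v)>\theta$. For a quantity $F$ that vanishes on the
empty and the complete graph, write
\[
\av F=\frac1n\sum_{r\in N}\int_{-\infty}^{\infty}F(\Gamma_{r,\theta})\,d\theta.
\]
\end{definition}

We identify a graph $\Gamma$ on $V$ with its adjacency matrix. It has $e$
edges and $\bar e$ non-edges. A vertex $w$ has $\deg w$ neighbors and
$\cod w=\nu-1-\deg w$ non-neighbors. An {\em open triple} is an ordered triple
$(w;u,v)$ of distinct vertices such that $wu$ and $wv$ are edges and $uv$ is
not. Let $\omega(w)$ be the number of open triples with first vertex $w$.
Define
\[
X=\frac1{\nu^3}\sum_w\deg w\,\cod w,\qquad
P=\frac1{\nu^3}\sum_w\omega(w),\qquad
W_k=\frac1{\nu^2}\sum_{w:\,\deg w\leq k}\deg w,
\]
and put $h=(\nu-1)/2$.

\begin{lemma}\label{lem.basic}
(i) $\av P\leq H$ and $R/6\leq\av X\leq R$.
(ii) $R\leq12\av{W_h}$.
(iii) In every graph, $\min\{e,\bar e\}=O(\nu^2X)$.
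\end{lemma}
\begin{proof}
(i) In the quartet $\{r,u,v,w\}$, the cost of $uv|wr$ is
$d(u,r)+d(v,r)+d(w,r)-p_r(u,v)$. So $\{u,v,w\}$ spans exactly two edges for
$\theta$ in an interval of length $c_3-c_2$. It is {\em mixed}, that is, spans
one or two edges, in an interval of length $c_3-c_1$. Now $\nu^3P$ is twice
the number of triples with two edges, and $\nu^3X$ is twice the number of
mixed triples. Hence $\av P$ and $\av X$ equal $H$ and $R$ multiplied by
$2\binom\nu3/\nu^3$, which lies in $[\frac16,\frac13]$.

(ii) We have $X\leq\nu^{-2}\sum_w\min\{\deg w,\cod w\}\leq W_h+W_h'$, where
$W_h'$ is $W_h$ of the complementary graph. Observe that
$p_r(w,u)+p_w(r,u)=2d(r,w)$. So, for all but finitely many $\theta$, the value
of $\cod w$ in $\Gamma_{r,\theta}$ is the value of $\deg r$ in
$\Gamma_{w,\,2d(r,w)-\theta}$. Integrating and summing over the ordered pairs
$(r,w)$ gives $\av{W_h'}=\av{W_h}$. Now apply (i).

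(iii) An edge and a non-edge together cover at most four vertices, and these
contain a mixed triple. A given triple arises in this way $O(\nu)$ times. So
$e\bar e=O(\nu^4X)$, while $\max\{e,\bar e\}\geq\nu(\nu-1)/4$.
\end{proof}

{\bf Testing by a Split:}
Let $\sigma$ be the sign vector of a split $A$ of $V$, and let $\kappa_A$ be
defined relative to $V$. Put
\[
g(\Gamma,\sigma)=\frac4{\nu^4}\sum_{u\neq v}\Gamma(u,v)\kappa_A(u,v),
\]
with the sum over ordered pairs. Let $\bar\sigma$ be the mean of $\sigma$, and
let $z_u=\sigma_u-\bar\sigma$. Then $z$ is $2\beta/\nu$ on $A$ and
$-2\alpha/\nu$ off $A$, so $4\kappa_A(u,v)/\nu^2=z_uz_v+O(1/\nu)$. Since
$\kappa_A$ is orthogonal to stars, every matrix $b$ that differs from $\Gamma$
by a star satisfies
\begin{equation}\label{eq.g}
g(\Gamma,\sigma)=\frac1{\nu^2}\sum_{u\neq v}b(u,v)\bigl(z_uz_v+O(1/\nu)\bigr).
\end{equation}

\begin{lemma}\label{lem.test}
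For every $r$, let $\sigma$ be a random sign vector on $N\setminus\{r\}$ whose
law doesn't depend on $\theta$. Then $\av{\E\,g}\leq8\Lambda$.
\end{lemma}
\begin{proof}
Fix $r$ and $A\subseteq V$. Let $G_r(A)$ be the gain of the split for the
restriction of $d$ to $V$. This restriction is a star minus $p_r$. Moreover
$p_r=\theta_0+\int_{\theta_0}^\infty\Gamma_{r,\theta}\,d\theta$ for
$\theta_0=\min p_r$. So by \eqref{eq.split},
\[
\int g(\Gamma_{r,\theta},\sigma)\,d\theta=\frac{24\binom\nu4}{\nu^4}\,G_r(A),
\]
and the factor lies in $(0,1]$. Let $R_r$ be the average of $c_3-c_1$ over the
quartets containing $r$. These form a fraction $4/n$ of all quartets, so
$(1-4/n)G_r(A)\leq G(A)+4R_r/n$. Take expectations and use
$\E\,G(A)\leq G^*$. The expected integral is then at most $2G^*+8R_r/n$, and
the average of $R_r$ over $r$ is $R$.
\end{proof}

\subsection{Small Degrees}

Let $\nu^2e_k$ and $\nu^2t_k$ be the numbers of ordered edges and of ordered
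triangles all of whose vertices have degree at most $k$.

\begin{lemma}\label{lem.round}
For $1\leq k\leq\nu/2$,
\[
\frac{\av{e_k}}{\sqrt k}+\frac{\av{t_k}}k=O\Bigl(\Lambda+\frac knR\Bigr).
\]
\end{lemma}
\begin{proof}
({\em The split:})
Fix $r$. Let $F$ be the graph of all pairs $uv$ that, for some $\theta$, form
an edge of $\Gamma_{r,\theta}$ with both degrees at most $k$. The
neighborhoods of a vertex are nested as $\theta$ varies, so $F$ has maximum
degree at most $k$. Let $y_u$ be row $u$ of the symmetric matrix
$I+F/\sqrt k$. Then
\[
1\leq|y_u|^2\leq2,\qquad y_u\cdot y_v\geq0,\qquad
\sum_vy_u\cdot y_v\leq(1+\sqrt k)^2\leq4k.
\]
Let $\sigma_u$ be the sign of $y_u\cdot\xi$, with $\xi$ a standard Gaussian
vector. The correlation $Z(u,v)=\E\,\sigma_u\sigma_v$ equals
$\frac2\pi\arcsin\bigl(y_u\cdot y_v/(|y_u||y_v|)\bigr)$. Therefore
\[
\frac1\pi\,y_u\cdot y_v\leq Z(u,v)\leq y_u\cdot y_v.
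\]
It follows that $\E\,\sigma_u\bar\sigma$ and $\E\,\bar\sigma^2$ lie in
$[0,4k/\nu]$, so $\E\,z_uz_v=Z(u,v)+O(k/\nu)$.

({\em Removing a star:})
Fix also $\theta$. We claim that $\Gamma=\Gamma_{r,\theta}$ differs by a star
from a matrix $b$ such that
\begin{enumerate}
\item $\sum_{u\neq v}|b(u,v)|=O(\nu^2X)$;
\item $b\geq0$, except on at most $2\nu^2P$ ordered pairs, where $b=-1$; and
\item $b\geq1$ on every edge with both degrees at most $k$.
\end{enumerate}
If $e\leq\bar e$, take $b=\Gamma$ and use Lemma~\ref{lem.basic}(iii).
Otherwise, let $f$ be the indicator of the vertices with $\cod w>\nu/4$, and
take $b(u,v)=\Gamma(u,v)-1+f(u)+f(v)$. There are at most $8\bar e/\nu$ such
vertices. So the sum in item 1 is at most $18\bar e=O(\nu^2X)$. A negative
entry equals $-1$ and belongs to a non-edge $uv$ with $f(u)=f(v)=0$. Such
$u,v$ have at least $\nu/2$ common neighbors, each of which gives an open
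triple. This proves item 2. Item 3 holds because $f=1$ on all vertices of
degree at most $\nu/2$.

({\em The gain:})
Let $uv$ be an edge as in item 3, and suppose that $u,v$ have $j$ common
neighbors of degree at most $k$. Then $y_u\cdot y_v\geq2/\sqrt k+j/k$. So
\eqref{eq.g} and the three items give
\[
\E\,g\geq\frac1\pi\Bigl(\frac{2e_k}{\sqrt k}+\frac{t_k}k\Bigr)
-2P-O\Bigl(\frac k\nu X\Bigr).
\]
Apply $\av\cdot$, and use Lemmas~\ref{lem.test} and \ref{lem.basic}(i).
\end{proof}

Let $k_0$ be a power of two with $4\leq k_0\leq n^{2/3}$, to be chosen at the
end. The constants below don't depend on it. Put
\[
\Phi=\frac{k_0^{3/2}}nR+\frac n{k_0}\Lambda.
\]

\begin{lemma}\label{lem.small}
We have $\av{W_{k_0}}=O(\Phi)$. For every power of two $k$ with
$k_0\leq k\leq\nu/4$, we have $\av{W_k}=O(\Phi+kR/n)$.
\end{lemma}
\begin{proof}
Let $4\leq k\leq\nu/4$. Call an ordered edge $(w,u)$ {\em steep} if
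$\deg w\leq k$ and $\deg u>2k$. It extends to at least $\deg u-\deg w>k$ open
triples $(u;w,v)$. So there are at most $\nu^3P/k$ steep edges, and
\[
W_k\leq e_{2k}+\nu P/k.
\]
Take $k=k_0$ and apply Lemma~\ref{lem.round}. Since $\sqrt{k_0}\leq n/k_0$,
this gives the first claim.

Next, count the ordered triples $(w;u,v)$ in which $k/2<\deg w\leq k$ and
$u,v$ are distinct neighbors of $w$. Since $\deg w-1\geq k/4$, there are at
least $\frac k4\nu^2(W_k-W_{k/2})$ of them. At most $\nu^3P$ are open. At most
$2k\cdot\nu^3P/k$ contain a steep edge $(w,u)$ or $(w,v)$. The rest are
triangles with all degrees at most $2k$. Hence
$\frac k4(W_k-W_{k/2})\leq t_{2k}+3\nu P$, and by Lemma~\ref{lem.round},
\[
\av{W_k-W_{k/2}}=O\Bigl(\frac knR+\frac nk\Lambda\Bigr).
\]
Summing the two geometric series over the powers of two from $2k_0$ upward
gives the second claim.
\end{proof}

\subsection{Large Degrees}

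Lemma~\ref{lem.small} says nothing once $k/n$ exceeds a small constant. Here
it is natural to pick an object and split the others by their closeness to it.
Such a split could lose heavily on the sparse threshold graphs. But we now
know that small degrees carry little weight. We show that this makes the
threshold graphs nearly positive semidefinite on average, so that no split can
lose much on them.

For a vertex $w$ that is not isolated, let $\Gamma[w]$ consist of $w$ and its
neighbors. For an isolated vertex put $\Gamma[w]=\emptyset$. Let
$\Gamma^\circ$ be the symmetric matrix whose row $w$ is the indicator of
$\Gamma[w]$. Thus $\Gamma^\circ$ is $\Gamma$ with a loop at every non-isolated
vertex. Note that
\begin{equation}\label{eq.open}
\sum_{u\in\Gamma[w]}\bigl|\Gamma[w]\setminus\Gamma[u]\bigr|=\omega(w).
\end{equation}
Write $z(\Gamma[w])$ for the sum of $z$ over $\Gamma[w]$. Sums with
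$|\Gamma[w]|$ in a denominator run over the non-isolated vertices.

\begin{lemma}\label{lem.psd}
For every graph and every vector $z$ with entries in $[-2,2]$,
\[
z^{\top}\Gamma^\circ z\geq\sum_w\frac{z(\Gamma[w])^2}{|\Gamma[w]|}
-16\sum_w\frac{\omega(w)}{|\Gamma[w]|}.
\]
\end{lemma}
\begin{proof}
The first sum is $z^{\top}Jz$, where
$J(u,v)=\sum_{w\in\Gamma[u]\cap\Gamma[v]}1/|\Gamma[w]|$. Call the second sum
$\rho$. It suffices to show that the absolute values of the entries of
$\Gamma^\circ-J$ sum to at most $4\rho$. The entries of $\Gamma^\circ$ and
those of $J$ both sum to $\sum_w|\Gamma[w]|$. So it suffices to bound the sum
of the positive entries of $\Gamma^\circ-J$ by $2\rho$.

A positive entry has $v\in\Gamma[u]$. Writing $1$ as
$\sum_{w\in\Gamma[u]}1/|\Gamma[u]|$, we get
\begin{align*}
1-J(u,v)&\leq\frac{|\Gamma[u]\setminus\Gamma[v]|}{|\Gamma[u]|}
+\sum_{w\in\Gamma[u]}\max\Bigl\{0,\frac1{|\Gamma[u]|}-\frac1{|\Gamma[w]|}\Bigr\}\\
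&\leq\frac{|\Gamma[u]\setminus\Gamma[v]|}{|\Gamma[u]|}
+\frac1{|\Gamma[u]|}\sum_{w\in\Gamma[u]}
\frac{|\Gamma[w]\setminus\Gamma[u]|}{|\Gamma[w]|}.
\end{align*}
Sum over $v\in\Gamma[u]$ and then over $u$. By \eqref{eq.open}, each of the
two terms contributes $\rho$.
\end{proof}

\begin{lemma}\label{lem.large}
Let $U=\nu^{-4}\sum_{w:\,\deg w\leq h}(\deg w)^3$. Then $\av U=O(\Phi)$.
\end{lemma}
\begin{proof}
({\em Every split:})
We first show that, for every graph and every $\sigma$,
\begin{equation}\label{eq.every}
g(\Gamma,\sigma)\geq\frac1{\nu^3}\sum_uz(\Gamma[u])^2
-O\Bigl(W_{k_0}+\frac{X+\nu P}{k_0}\Bigr).
\end{equation}
If $e\leq\bar e$, use \eqref{eq.g} with $b=\Gamma$. There are at most
$\nu^2W_{k_0}+2e/k_0$ non-isolated vertices, and
$\sum_{u\neq v}b(u,v)z_uz_v$ falls short of $z^{\top}\Gamma^\circ z$ by at
most four times that number. If $e>\bar e$, use $b=\Gamma-1$. Since
$\sum_uz_u=0$, we have
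\[
\sum_{u\neq v}b(u,v)z_uz_v=z^{\top}(\Gamma+I)z\geq z^{\top}\Gamma^\circ z.
\]
In both cases Lemma~\ref{lem.basic}(iii) gives
$g\geq\nu^{-2}z^{\top}\Gamma^\circ z-O(W_{k_0}+X/k_0)$. Since
$\omega(w)\leq(\deg w)^2$, we also have
\[
\sum_w\frac{\omega(w)}{|\Gamma[w]|}\leq\nu^2W_{k_0}+\frac{\nu^3P}{k_0}.
\]
Lemma~\ref{lem.psd} and $|\Gamma[u]|\leq\nu$ now give \eqref{eq.every}.

({\em A particular split:})
Fix $r$ and choose $w\in V$ uniformly at random. List $w$ first, and then the
other vertices $u$ by decreasing $p_r(w,u)$. Let $A$ consist of the first
$\lceil\nu/2\rceil$ vertices. This split doesn't depend on $\theta$, and
$z\geq\frac12$ on $A$.

Suppose $\deg w\leq h$ in $\Gamma=\Gamma_{r,\theta}$. Then
$\Gamma[w]\subseteq A$. For a neighbor $u$ of $w$, let $\delta(u,w)$ be the
size of the symmetric difference of $\Gamma[u]$ and $\Gamma[w]$. Then
$z(\Gamma[u])\geq\frac12\deg w-2\delta(u,w)$. Using $x^2\geq2tx-t^2$ with
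$t=\frac12\deg w$, we obtain
\[
z(\Gamma[u])^2\geq\tfrac14(\deg w)^2-2\nu\,\delta(u,w).
\]
Sum this over the neighbors $u$ and average over $w$, discarding all other
squares in \eqref{eq.every}. By \eqref{eq.open}, the sum of $\delta(u,w)$ over
all ordered edges is $2\nu^3P$. So the first term of \eqref{eq.every} has
expectation at least $U/4-4P$.

Apply $\av\cdot$. By Lemmas~\ref{lem.test}, \ref{lem.basic}(i) and
\ref{lem.small},
\[
\av U=O\Bigl(\Lambda+\Phi+\frac{R+nH}{k_0}\Bigr)=O(\Phi).
\]
\end{proof}

{\bf End of the Proof of Theorem~\ref{theo.main}:}
For every $k>0$ we have $W_h\leq W_k+(\nu/k)^2U$. Combine this with
Lemmas~\ref{lem.basic}(ii), \ref{lem.small} and \ref{lem.large}. There is an
absolute constant $C_1\geq4$ such that, for every power of two $k$ with
$k_0\leq k\leq\nu/4$,
\[
R\leq C_1\Bigl(\frac knR+\frac{n^2}{k^2}\Phi\Bigr).
\]
Choose $k$ with $n/(4C_1)<k\leq n/(2C_1)$, which is admissible for large $n$.
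With $C_2=32C_1^3$ we get
\[
R\leq C_2\Phi=C_2\frac{k_0^{3/2}}nR+C_2\frac n{k_0}\Lambda.
\]
Finally, let $k_0$ be the largest power of two not exceeding
$(n/(2C_2))^{2/3}$. The first term on the right is at most $R/2$. Hence
$R\leq2C_2n\Lambda/k_0=O(n^{1/3}\Lambda)$, which is \eqref{eq.goal}.
\hspace*{\fill}$\Box$

\section{Computation}\label{sect.comp}

In this section matrices have rational entries.

{\bf The Best Tree:}
The NP-hardness argument in \cite{CV05} assigns costs to quartet topologies
freely. Such costs need not have the form $d(u,v)+d(w,x)$. So the argument
leaves open the complexity of the problem that arises in clustering.
Lemma~\ref{lem.rhodes} settles it.

\begin{theorem}
Finding a tree of maximal score for a given metric is NP-hard.
\end{theorem}
\begin{proof}
Given a graph with $q\geq2$ vertices, it is NP-hard to find a bijection $\pi$
from the vertices to $\{1,\ldots,q\}$ that minimizes the sum of
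$|\pi(u)-\pi(v)|$ over the edges \cite{GJS76}. Take as objects the vertices
and two more objects $s,t$, so that $n=q+2$. Let $d$ be $-1$ on edges and $0$
on non-edges. Put $d(u,s)=d(u,t)=\frac12\deg u$ and $d(s,t)=2n^4$. Adding a
large constant makes this a metric and changes no score.

The pairs other than $\{s,t\}$ contribute less than $n^4$ in absolute value to
the cost of any tree. So an optimal tree has $w_T(s,t)=0$. This means that the
vertices hang singly from the path between $s$ and $t$, in some order $\pi$.
In such a tree all edges of this path have length $(n-2)/2$. By
Lemma~\ref{lem.rhodes} the cost is a constant minus $\sum d(u,v)D_T(u,v)$. The
leaf edge of a vertex $u$ contributes nothing to this sum, because row $u$ of
$d$ sums to zero. Along the path, the distances from $u$ to $s$ and to $t$ add
up to a constant. So the cost is a constant plus
$\frac{n-2}2\sum|\pi(u)-\pi(v)|$, with the sum over the edges.
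\end{proof}

{\bf A Good Tree:}
Both the floor and a good part of any excess over $\frac13$ can be reached
efficiently. For the second statement we use the rounding of Charikar and
Wirth \cite{CW04}.

\begin{theorem}
There is a randomized polynomial-time algorithm with the following property.
Let $n$ be large and let $\max_TS(T)=\frac13+\epsilon$. With probability at
least $\frac23$ the algorithm returns a tree with
\[
S(T)\geq\frac13+\Omega\Bigl(n^{-1/3}+\frac\epsilon{\log(2/\epsilon)}\Bigr).
\]
\end{theorem}
\begin{proof}
Since $S\leq1$, a random tree of expected score at least $\frac13+\eta$ scores
at least $\frac13+\eta/2$ with probability at least $\eta/2$. So it suffices
to list polynomially many efficiently samplable random splits $A$, such that
each of the two bounds holds in expectation for one of the trees $T_A$. We
then sample each of them $n$ times and keep the best tree.

({\em First bound:})
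List the empty split, the splits of Lemma~\ref{lem.round} for all $r$ and all
powers of two $k\leq\nu/2$, and the splits of Lemma~\ref{lem.large} for all
$r$. The proof of \eqref{eq.goal} uses $G^*$ only as a nonnegative upper bound
on $\E\,G(A)$ for these splits. So it remains valid with the largest of these
expectations in place of $G^*$.

({\em Second bound:})
If $H/(3R)\geq\epsilon/2$, then the empty split will do. Otherwise,
$G^*\geq\epsilon R/12$ by \eqref{eq.score} and Theorem~\ref{theo.six}. Center
$d$, and write $\E_{uv}$ for the average over pairs. Since
$d(A,B)=-\frac12\sum_{\{u,v\}}d(u,v)\sigma_u\sigma_v$, Lemma~\ref{lem.split}
becomes
\[
G(A)=-\gamma\,\E_{uv}\,d(u,v)\sigma_u\sigma_v,\qquad
\gamma=\frac{n-1}{n-3}\leq3.
\]
For $A=\{u,v\}$ we have $d(A,B)=-2d(u,v)$, and only the quartets containing
$A$ contribute to the gain. Each contributes at most $\frac23(c_3-c_1)$ in
absolute value. So the same lemma gives
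$L|d(u,v)|\leq\sum_{Q\supseteq A}(c_3-c_1)$, and hence
$\E_{uv}|d(u,v)|\leq R$.

By semidefinite programming we find unit vectors $y_u$ with
$-\gamma\,\E_{uv}\,d(u,v)\,y_u\cdot y_v\geq G^*/2$. Additive precision $R/n$
suffices for this, since $\epsilon=\Omega(n^{-1/3})$. Let $\xi$ be a standard
Gaussian vector, and let $x_u$ be $y_u\cdot\xi$ truncated to $[-t,t]$. Given
$\xi$, choose the signs $\sigma_u$ independently with means $x_u/t$. We have
$\E(y_u\cdot\xi-x_u)^2\leq e^{-t^2/2}$. By the Cauchy--Schwarz inequality,
$t^2\,\E\,\sigma_u\sigma_v$ is then within $2e^{-t^2/4}$ of $y_u\cdot y_v$ for
$u\neq v$. Therefore
\[
\E\,G(A)\geq t^{-2}\Bigl(\frac\epsilon{24}-6e^{-t^2/4}\Bigr)R.
\]
For $t^2=\lceil4\ln(300/\epsilon)\rceil$ this is
$\Omega(\epsilon R/\log(2/\epsilon))$. As $\epsilon$ is unknown, we list these
splits for $t^2=1,\ldots,n$.
\end{proof}

\section{Conclusion}

The decline of the score on large data sets can be forced by the matrix, even
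with ideal compression and a perfect search. It can continue down to
$\frac13+\Theta(n^{-1/3})$ and no further. A reported score is best read
against the score of chance, $\frac13+H/(3R)$, which can be computed from the
matrix alone. What the best tree adds to that is determined, within a factor
six, by the best division of the objects into two groups.

Two constants remain open. We don't know whether $n^{1/3}(s_n-\frac13)$
converges, and the best factor in Theorem~\ref{theo.six} lies somewhere
between four and six.

\end{document}
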